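\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\cS}{\mathcal S}
\newcommand{\cK}{\mathcal K}
\newcommand{\cL}{\mathcal L}
\newcommand{\cB}{\mathcal B}
\newcommand{\bA}{\bar A}
\newcommand{\bM}{\bar M}
\newcommand{\bQ}{\bar Q}
\newcommand{\bC}{\bar C}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}

\title{Sharp Uniform Rates for Forgetting under Conflicting Tasks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In continual linear regression with conflicting i.i.d.\ tasks, Xu and Ma proved that forgetting and population loss differ by $O(1/T)$ after $T$ tasks. Their constant diverges as the spectral gap of the task distribution closes. We remove the dependence on the gap and determine the worst-case rates up to absolute constants. The $O(1/T)$ bound holds with a constant given by the initial error, the size of the conflict, and an effective dimension. Without reference to dimension, the worst-case difference is $\Theta\bigl(D^2(L\log T/T+\delta/\sqrt T)\bigr)$. Here $D^2$ is the mean-square distance from the initialization to a stationary parameter, $L$ bounds task curvature, and $\delta$ bounds the spread of the nonzero curvature eigenvalues within a task. For rank-one tasks the rate is $\Theta(LD^2/T)$. We also prove an optimal finite-time form of the twofold-loss law and extend the upper bounds on the difference to elastic weight consolidation (EWC).
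\end{abstract}

\section{Introduction}

A continual learner fits each arriving task starting from the parameters left by the previous one. It can be judged on the tasks it has already seen, which measures forgetting, or on a new task, which measures population loss. It is useful to know how long training must run before one measurement predicts the other.

Xu and Ma \citep{xuma} study this question in linear regression with i.i.d.\ tasks that can each be fitted exactly but need not have a common solution. Their main theorem states that forgetting $F_T$ and population loss $G_T$ have the same limit, and that $|F_T-G_T|=O(1/T)$. The proof sums a geometric series $\sum_j\rho^{j/2}$, where $\rho<1$ is a contraction factor of the task distribution. One rarely observed direction brings $\rho$ arbitrarily close to one. The theorem therefore gives no uniform guarantee at any fixed horizon, even in a fixed dimension.

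When tasks share a solution, uniform guarantees are now well understood. The best rate free of dimension and spectral gap improved from $T^{-1/4}$ \citep{evron25} to $T^{-1/2}$ \citep{attia}, to $T^{-3/4}$ \citep{dd1}, and finally to the optimal $T^{-1}$ \citep{dd2,sk}. These results control the difference because both losses are small. Under conflict, both losses have a positive limit, and their difference can be small only through cancellation. We ask which uniform rates survive in this case.

We first show that the $O(1/T)$ rate does not need a spectral gap. Conflict adds one term to the optimal shared-solution bound, proportional to the number of directions that $T$ tasks can cover. We then eliminate the dimension altogether and find three regimes. The worst-case rate is $1/T$ for rank-one tasks, $\log T/T$ for tasks with a single nonzero curvature eigenvalue of any multiplicity, and $1/\sqrt T$ for general tasks, already at rank two. The last two regimes have no counterpart when tasks share a solution.

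We next ask how quickly the sequential price is incurred. With homogeneous curvature, the limiting loss is twice the joint-training optimum \citep{xuma}. Population loss approaches this value at the uniform rate $1/T$, and forgetting is slower in the worst case by exactly a logarithmic factor. Finally, we treat regularized updates.

The paper makes three contributions.
\begin{itemize}
\item Under the assumptions of \citep{xuma}, we bound $|F_T-G_T|$ with absolute constants (Theorem~\ref{thm:main}) and match each bound by a lower bound (Theorem~\ref{thm:lower}).
\item We determine the worst-case rate at which population loss reaches its limit, and obtain a finite-time twofold-loss law (Theorem~\ref{thm:price} and Corollary~\ref{cor:two}).
\item We extend the bounds on $|F_T-G_T|$ to EWC at every fixed strength (Theorem~\ref{thm:ewc}).
\end{itemize}

\section{Setup}
\label{sec:setup}

\subsection{Task model and learning dynamics}
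\label{sec:model}

We use the model of \citep{xuma}. A task $\tau$ is a consistent linear system $X_\tau w=y_\tau$ with $n_\tau$ equations in $w\in\mathbb R^d$. Put $C_\tau=X_\tau^\top X_\tau/n_\tau$ and $Z_\tau=X_\tau^\dagger y_\tau$. With $\|v\|_C^2=v^\top Cv$, its loss is
\[
\ell_\tau(w)=\tfrac1{n_\tau}\|X_\tau w-y_\tau\|^2=\|w-Z_\tau\|_{C_\tau}^2 .
\]
Let $Q_\tau$ be the orthogonal projector onto the range of the curvature $C_\tau$. Tasks $\tau_1,\tau_2,\dots$ are i.i.d.\ with law $\Pi$ and independent of $W_0$. Sequential exact fitting projects onto the solution set of the current task:
\[
W_t=W_{t-1}-Q_{\tau_t}(W_{t-1}-Z_{\tau_t}).
\]
A bar denotes expectation over $\Pi$, as in $\bC=\E C_\tau$ and $\bQ=\E Q_\tau$.

\paragraph{Regularity assumptions.}
As in \citep{xuma}, we assume that $\E\|W_0\|^2$ and $\E\|Z_\tau\|^2$ are finite, that $C_\tau\preceq LI$ almost surely, and that $\bC\succ0$. The last condition only discards directions that no task sees. The recursion then has a unique square-integrable stationary law \citep{xuma}. Let $W_\infty$ have this law, independently of $W_0$, with mean $\mu$ and covariance $\Sigma$.

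\subsection{Forgetting and population loss}

Let $R(w)=\E\,\ell_\tau(w)$ and $R^\star=\min_wR(w)$. Forgetting, population loss, and stationary loss are
\[
F_T=\frac1{T-1}\sum_{s=1}^{T-1}\E\,\ell_{\tau_s}(W_T),\qquad
G_T=\E R(W_T),\qquad G_\infty=\E R(W_\infty).
\]
The \emph{sequential price} is $G_\infty-R^\star$.

\subsection{Scales of an instance}
\label{sec:scales}

An instance is a task distribution together with an initialization. Our bounds use four of its features.
\begin{itemize}
\item \emph{Distance.} Put $D_0^2=\E\|W_0-\mu\|^2$ and $D^2=\E\|W_0-W_\infty\|^2=D_0^2+\tr\Sigma$. If tasks share a solution, both equal the usual mean-square distance to it.
\item \emph{Conflict.} The vector $r_\tau=Q_\tau(Z_\tau-\mu)$ leads from $\mu$ to the nearest solution of task $\tau$. Put $h_\tau=C_\tau(Z_\tau-\mu)$, and let $\sigma\ge0$ be the least number with
\begin{equation}\label{eq:sigma}
\E[r_\tau r_\tau^\top]\preceq\sigma^2\bQ,\qquad \E[h_\tau h_\tau^\top]\preceq L^2\sigma^2\bQ .
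\end{equation}
It is always finite, and it vanishes when tasks share a solution. Since $r_\tau$ and $h_\tau=C_\tau r_\tau$ lie in the range of $Q_\tau$, we have $\sigma\le\operatorname{ess\,sup}\|r_\tau\|$.
\item \emph{Effective dimension.} If $q_1,\dots,q_d$ are the eigenvalues of $\bQ$, put $d_T=\sum_j\min\{1,Tq_j\}\le d$.
\item \emph{Spread.} Let $\delta\in[0,L]$ be such that, almost surely, any two nonzero eigenvalues of the same $C_\tau$ differ by at most $\delta$. Different tasks may have different scales. For example, one can take $\delta=0$ for the Jester tasks of \citep{xuma}.
\end{itemize}
Throughout, $K$ and $c$ denote positive absolute constants.

\section{The Gap between Forgetting and Population Loss}

Our main result controls $F_T-G_T$ at every horizon.

\begin{theorem}[Uniform Equivalence of Forgetting and Population Loss]
\label{thm:main}
Under the assumptions of Section~\ref{sec:model}, the following hold for every $T\ge2$.
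\begin{enumerate}
\item[(a)] $\displaystyle |F_T-G_T|\le K\,\frac{L\,(D_0^2+\sigma^2d_T)}{T}$.
\item[(b)] $\displaystyle |F_T-G_T|\le KD^2\Bigl(\frac{L\log T}{T}+\frac{\delta}{\sqrt T}\Bigr)$.
\item[(c)] If $\operatorname{rank}C_\tau\le1$ almost surely, then $\displaystyle |F_T-G_T|\le K\,\frac{LD^2}{T}$.
\end{enumerate}
\end{theorem}

Part (a) implies the $O(1/T)$ estimate of \citep{xuma} for every instance. At $\sigma=0$ it has the optimal shared-solution order $LD^2/T$ of \citep{dd2,sk}. A rarely observed direction, which makes the geometric-series bound diverge, adds only $Tq_j$ to $d_T$. Parts (b) and (c) involve no dimension. Part (c) covers the randomized Kaczmarz method on inconsistent systems.

\begin{theorem}[Sharpness]
\label{thm:lower}
Fix $T\ge2$ and $L>0$.
\begin{enumerate}
\item[(a)] For all $\sigma\ge0$ and $q_1,\dots,q_d\in(0,\frac12]$, some instance with these parameters and $D_0=0$ has $G_T-F_T\ge cL\sigma^2d_T/T$. If some $q_j$ equals $1/T$, then $D_0$ may also be prescribed, and $G_T-F_T\ge cL(D_0^2+\sigma^2d_T)/T$.
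\item[(b)] For all $D>0$ and $\delta\in[0,L)$, some instance with these parameters has
\[
|F_T-G_T|\ge cD^2\Bigl(\frac{L\log T}{T}+\frac{\delta}{\sqrt T}\Bigr).
\]
\item[(c)] For all $D>0$, some one-dimensional instance has $G_T-F_T\ge cLD^2/T$.
\end{enumerate}
\end{theorem}

The term $\delta/\sqrt T$ is attained by rank-two tasks. The logarithm is attained with $C_\tau=LQ_\tau$, and there it has the sign $F_T>G_T$: the model does worse on tasks it once fitted exactly than on new ones.

\paragraph{Proof sketch.}
Delete task $s$ from the sequence. The resulting parameter is independent of $\tau_s$ and has the law of $W_{T-1}$. Expanding the loss around it and summing over $s$ gives four terms. One is the total squared influence of individual tasks on $W_T$. It can exceed $D^2$ by a factor of order $\log T$, and by no more. Two others are handled by Cauchy--Schwarz. The fourth couples the deleted update to the conflicts of all later tasks. We write it as a convolution of two sequences in a Hilbert space. One varies slowly and the other has bounded partial sums, so summation by parts supplies the cancellation.

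For the logarithmic lower bound, coordinates form a tree of depth $H\asymp\log T$. Conflicting labels enter at the root, and other tasks pass values from one level to the next. A task that passes values toward a set of leaves also asks those leaves to be zero. Thus a nonzero leaf violates at least $H-1$ past tasks, whereas $T$ new tasks test it only $O(1)$ times on average. Full proofs are in Appendices~\ref{app:upper} and~\ref{app:lower}.

\section{The Sequential Price at a Finite Horizon}

The preceding section compares the two losses with each other. We now compare them with their limit.

\begin{theorem}[Uniform Convergence of Population Loss]
\label{thm:price}
Under the assumptions of Section~\ref{sec:model}, suppose that the nonzero eigenvalues of $C_\tau$ lie in $[m,L]$ almost surely. Then, for every $T\ge2$,
\[
|G_T-G_\infty|\le KD^2\Bigl(\frac LT+\frac{L-m}{\sqrt T}\Bigr).
\]
For all $T\ge2$, $D>0$, and $0<m\le L$, some instance attains this bound up to an absolute constant.
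\end{theorem}

Xu and Ma show that $G_\infty=2R^\star$ when $m=L$ \citep[Corollary~4.3]{xuma}. Our bounds give this identity a finite-time form.

\begin{corollary}[Finite-Time Twofold Loss]
\label{cor:two}
If $m=L$, then for every $T\ge2$,
\[
|G_T-2R^\star|\le K\,\frac{LD^2}{T},\qquad |F_T-2R^\star|\le K\,\frac{LD^2\log T}{T}.
\]
For all sufficiently large $T$, each bound is attained up to an absolute constant.
\end{corollary}

Coupling with a stationary trajectory and applying the shared-solution bound would give only $T^{-1/2}$, because of a cross term between the initial error and the conflicts. The faster rate uses the orthogonality of $r_\tau$ to the directions that task $\tau$ leaves unchanged. Appendix~\ref{app:price} contains the proofs.

\section{EWC and the Gap}

EWC \citep{ewc} replaces exact fitting by a penalized update. Consider first the Euclidean penalty with fixed strength $\lambda>0$:
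\[
W_t=\arg\min_w\bigl\{\ell_{\tau_t}(w)+\lambda\|w-W_{t-1}\|^2\bigr\}
=W_{t-1}-M_{\tau_t}(W_{t-1}-Z_{\tau_t}),
\]
where $M_\tau=C_\tau(C_\tau+\lambda I)^{-1}$. We define $F_T$ and $G_T$ by the same formulas. Thus $F_T$ is the average loss on past tasks, including any loss left when they were learned.

\begin{theorem}[Uniform Equivalence under Regularization]
\label{thm:ewc}
For every $\lambda>0$, Theorem~\ref{thm:main} holds for this update, with the same $K$ and with $L+\lambda$ in place of $L$. The scales of Section~\ref{sec:scales} are computed from the stationary law of this update, with $M_\tau$ in place of $Q_\tau$ and $L+\lambda$ in place of $L$.
\end{theorem}

The penalty $\lambda\|w-W_{t-1}\|_{\bC}^2$ used in \citep{xuma} is Euclidean in the coordinates $\bC^{1/2}w$, so the theorem covers it as well. For strong regularization the bound is simple.

\begin{corollary}[Strong EWC]
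\label{cor:ewc}
For the penalty $\lambda\|w-W_{t-1}\|_{\bC}^2$, let $\mu_\lambda$ be the stationary mean. If $C_\tau\preceq\lambda\bC$ and $\ell_\tau(\mu_\lambda)\le\ell_{\max}$ almost surely, then for every $T\ge2$,
\[
|F_T-G_T|\le K\,\frac{\lambda\,\E\|W_0-\mu_\lambda\|_{\bC}^2+\ell_{\max}\,d}{T}.
\]
\end{corollary}

The conflict term does not grow with $\lambda$. Both statements are proved in Appendix~\ref{app:upper}.

\section{Discussion and Scope}

Forgetting can predict population loss long before the parameter is close to stationarity. When conflicts are bounded, Theorem~\ref{thm:main}(a) shows that what matters is the number of directions covered so far, however rare the rarest direction may be. When only the distance $D$ is controlled, the geometry within a task determines the rate.

The results concern expectations, quadratic losses, and i.i.d.\ tasks, and we have not optimized constants. The hard instances in Theorem~\ref{thm:lower}(b) depend on $T$. They must, since each fixed instance has gap $O(1/T)$. The tree construction has dimension $T^{O(\log T)}$, and we do not know whether polynomial dimension suffices. We prove lower bounds only for exact fitting.

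\section{Related Work}

The closest work is \citep{xuma}, which supplies the model with conflicting tasks, the common limit, and the twofold-loss law. Worst-case forgetting under a shared solution was studied in \citep{evron22}, with uniform rates in \citep{evron25,attia,dd1}. Derezi\'nski and Dong \citep{dd2} proved the optimal last-iterate rate, and we use their operator inequality. Schliserman and Koren \citep{sk} gave another proof, applied it to forgetting, and treated smooth convex losses. Their theorem allows noise at the optimum. At a fixed step size, however, it bounds excess risk with a noise term that does not decay, so it gives no rate for $F_T-G_T$ or $G_T-G_\infty$. The classical analysis of noisy Kaczmarz iterations \citep{needell} depends on a condition number.

The difference $G_T-F_T$ is a generalization gap of a one-pass algorithm. Standard stability bounds \citep{be,hrs} for such gaps scale with the average step size and do not vanish under exact fitting. Zheng et al.\ \citep{zheng} apply stability to continual learning, but study the gap caused by sampling examples within a task. Koren et al.\ \citep{klms} showed that one-pass SGD on convex Lipschitz losses can have training loss far above its population loss. Our tree exhibits a related effect for quadratics.

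\subsection*{AI use statement}
This paper, including its proofs, was produced by an AI system.

\appendix

\section{Established Tools and Their Roles}

We use two external inequalities.

\begin{theorem}[Derezi\'nski and Dong {\citep[Theorem~3.1]{dd2}}]
\label{thm:dd}
Let $A$ be a random symmetric matrix with $0\preceq A\preceq I$, and let $\cS X=\E[AXA]$. For every symmetric $X$ and integer $k\ge0$,
\[
\|\cS^kX-\cS^{k+1}X\|_{\rm op}\le\frac{3}{k+1}\|X\|_{\rm op}.
\]
\end{theorem}

The second is the Efron--Stein inequality \citep[Theorem~3.1]{blm}. If $f$ is a square-integrable function of independent variables, and each $f_s$ is a function of all of them except the $s$th, then $\operatorname{Var}f\le\sum_s\E(f-f_s)^2$.

Deleting one sample is a classical device in stability theory \citep{be}, and deleted updates are central to \citep{dd2,sk}. Noise conditions like \eqref{eq:sigma}, the stationary covariance equation, and expansions around the mean dynamics are standard for least-squares SGD \citep{bm,jain}. Lemma~\ref{lem:basic} collects elementary facts of this kind. The new parts of the argument are the influence bound in Lemma~\ref{lem:log}, the estimates of the terms involving conflict in Appendices~\ref{app:upper} and~\ref{app:price}, and the constructions in Appendices~\ref{app:rank2} and~\ref{app:tree}.

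\section{Dynamics and Stationary Moments}

\subsection{A common notation for both updates}

We treat all $\lambda\ge0$ together, with $M_\tau=Q_\tau$ when $\lambda=0$. Put $\Lambda=L+\lambda$ and $A_\tau=I-M_\tau$. Then
\[
0\preceq M_\tau\preceq I,\qquad C_\tau\preceq\Lambda M_\tau,\qquad C_\tau^2\preceq\Lambda^2M_\tau,\qquad \bM\succ0 .
\]
The stationary mean is $\mu=\bM^{-1}\E[M_\tau Z_\tau]$. Hence $r_\tau=M_\tau(Z_\tau-\mu)$ has mean zero, and $h_\tau=(C_\tau+\lambda I)r_\tau$. Write $V=\E[r_\tau r_\tau^\top]$. A subscript $t$ abbreviates $\tau_t$.

All our upper bounds are affine in $D_0^2$. By conditioning, we may therefore assume that $x:=W_0-\mu$ is deterministic. Put $\Phi_{t,s}=A_t\cdots A_{s+1}$, with $\Phi_{s,s}=I$. Then
\[
W_t-\mu=\Phi_{t,0}x+v_t,\qquad v_t=\sum_{s=1}^t\Phi_{t,s}r_s,\qquad \E v_t=0 .
\]

On symmetric matrices with $\ip XY=\tr(XY)$, define
\[
\cS X=\E[A_\tau XA_\tau],\qquad \cK X=\E[M_\tau XM_\tau],\qquad \cL X=\bM X+X\bM .
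\]
These maps are self-adjoint, $\cS$ and $\cK$ preserve $\preceq$, and $I-\cS=\cL-\cK$. A product $\Phi$ of $k$ independent copies of $A_\tau$ satisfies
\[
\E\Phi=\bA^k,\qquad \E[\Phi X\Phi^\top]=\E[\Phi^\top X\Phi]=\cS^kX.
\]
Since $v_t=A_tv_{t-1}+r_t$, with $v_{t-1}$ centered and independent of $\tau_t$,
\[
\Sigma_t:=\E[v_tv_t^\top]=\sum_{k<t}\cS^kV\ \preceq\ \sum_{k\ge0}\cS^kV=\Sigma .
\]
Sums written as $\sum_{k<t}$ start at zero. Finally, put $N_\tau=r_\tau r_\tau^\top+M_\tau\Sigma M_\tau$ and $N=\E N_\tau=V+\cK\Sigma$. The symbol $\lesssim$ hides an absolute constant.

\subsection{Moment inequalities}

\begin{lemma}[Basic estimates]\label{lem:basic}
The following hold for all $k\ge0$ and all symmetric $X$.
\begin{enumerate}
\item[(i)] $\sum_{j\ge0}\bM\bA^{2j}\preceq I$ and $\bM\bA^k\preceq I/(k+1)$.
\item[(ii)] $\ip{\bM}{X^2}\le\ip X{(I-\cS)X}$, and the spectrum of $\cS$ lies in $[0,1)$.
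\item[(iii)] $\cS^k\bM\preceq3I/(k+1)$, $\ \sum_{j\ge0}\cS^j\bM\preceq I$, and $\sum_{j<T}\tr\cS^j\bM\le2d_T$.
\item[(iv)] $\sum_{j\ge0}(j+1)\ip V{\cS^j\bM}\le\tr\Sigma$.
\item[(v)] $N=\cL\Sigma$, and $\tr(\bM^{-1}V)\le\tr(\bM^{-1}N)=2\tr\Sigma$.
\item[(vi)] $\E[(\cS^kC_\tau)^2]\preceq\Lambda^2\cS^k\bM$.
\item[(vii)] $\tr\Sigma_T\le2\sigma^2d_T$ and $N\preceq2\sigma^2\bM$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Diagonalize $\bM$. For $q\in(0,1]$, the sequence $q(1-q)^j$ is nonincreasing with sum one.

(ii) For $0\preceq A\preceq I$ we have $XAX\succeq0$, so $0\le\tr(AXAX)\le\tr(AX^2)$. Take expectations.

(iii) Since $A_\tau^2\preceq A_\tau$, we have $\bM\preceq I-\cS I$, and hence
\begin{equation}\label{eq:tel}
\cS^k\bM\preceq\cS^kI-\cS^{k+1}I .
\end{equation}
Theorem~\ref{thm:dd} gives the first claim, and telescoping gives the second. Jensen's inequality gives $\cS^TI\succeq\bA^{2T}$. The third sum is therefore at most $\tr(I-\bA^{2T})\le2d_T$.

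(iv) By \eqref{eq:tel}, $\sum_{j\ge k}\cS^j\bM\preceq\cS^kI$. Pair with $V$ and sum over $k\ge0$.

(v) The equation $(I-\cS)\Sigma=V$ says that $\cL\Sigma=N$. Multiply by $\bM^{-1}$, take traces, and use $V\preceq N$.

(vi) For a product $\Phi$ of $k$ factors, $\|\E[\Phi^\top X\Phi]y\|^2\le\E\|X\Phi y\|^2$ for every vector $y$. This is the Kadison--Schwarz inequality $(\cS^kX)^2\preceq\cS^k(X^2)$. Now use $C_\tau^2\preceq\Lambda^2M_\tau$.

(vii) Combine $V\preceq\sigma^2\bM$ with (iii). This gives the trace bound and $\Sigma\preceq\sigma^2I$, so $\cK\Sigma\preceq\sigma^2\bM$.
\end{proof}

\begin{lemma}[Total influence]\label{lem:log}
For every $T\ge1$, $\ \sum_{k<T}\tr\cS^kN\le(\lceil\log_2T\rceil+2)\tr\Sigma$.
\end{lemma}

\begin{proof}
The map $\cL^{-1}X=\int_0^\infty e^{-t\bM}Xe^{-t\bM}\,dt$ preserves $\preceq$, and so does $\cB=\cK\cL^{-1}$. For $X\succeq0$,
\[
\tr\cB X=\ip{\E M_\tau^2}{\cL^{-1}X}\le\ip{\bM}{\cL^{-1}X}=\tfrac12\tr X .
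\]
By Lemma~\ref{lem:basic}(v), $N=V+\cB N$. Hence $N=\sum_{j\ge0}V_j$, where $V_j=\cB^jV\succeq0$ and $\tr V_j\le2^{-j}\tr V\le2^{-j}\tr\Sigma$. Since $I-\cS=(I-\cB)\cL$,
\[
\sum_{k\ge0}\cS^kV_j=\cL^{-1}\sum_{i\ge j}V_i\preceq\cL^{-1}N=\Sigma .
\]
Also, $\cS$ does not increase the trace of a positive semidefinite matrix. Therefore
\[
\sum_{k<T}\tr\cS^kV_j\le\min\{1,T2^{-j}\}\tr\Sigma.
\]
Sum over $j$.
\end{proof}

\section{The Gap between Forgetting and Population Loss}
\label{app:upper}

This section proves Theorems~\ref{thm:main} and~\ref{thm:ewc}. We decompose the gap into four terms and bound each of them. Labels (a), (b), (c) refer to the parts of Theorem~\ref{thm:main}, and estimates labeled (c) assume rank at most one.

\subsection{Deleting one task}

Let $g_s=W_s-W_{s-1}=r_s-M_s(W_{s-1}-\mu)$, and let $W_T^{(s)}$ be the final parameter when task $s$ is skipped. Then
\begin{equation}\label{eq:delete}
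W_T-W_T^{(s)}=\Phi_{T,s}g_s,\qquad
W_T^{(s)}-\mu=\Phi_{T,s}(W_{s-1}-\mu)+\sum_{t=s+1}^T\Phi_{T,t}r_t .
\end{equation}
We evaluate on tasks $\omega_s$ chosen in one of two ways. Either $\omega_s=\tau_s$ for all $s$, or the $\omega_s$ are fresh independent draws from $\Pi$. In both cases $W_T^{(s)}$ is independent of $\omega_s$ and has the law of $W_{T-1}$. Expanding the quadratic loss around $W_T^{(s)}$ gives
\begin{equation}\label{eq:four}
\sum_{s=1}^{T-1}\bigl(\E\,\ell_{\omega_s}(W_T)-G_{T-1}\bigr)=J_1+2J_2-2J_3+2J_4,
\end{equation}
where, with $s$ running from $1$ to $T-1$,
\begin{align*}
J_1&=\sum_s\E\|\Phi_{T,s}g_s\|_{C_{\omega_s}}^2,&
J_2&=\sum_s\E\ip{\Phi_{T,s}g_s}{C_{\omega_s}\Phi_{T,s}(W_{s-1}-\mu)},\\
J_3&=\sum_s\E\ip{\Phi_{T,s}g_s}{h_{\omega_s}},&
J_4&=\sum_s\sum_{t=s+1}^T\E\ip{\Phi_{T,s}g_s}{C_{\omega_s}\Phi_{T,t}r_t}.
\end{align*}
The left side of \eqref{eq:four} is $(T-1)(F_T-G_{T-1})$ in the first case and $(T-1)(G_T-G_{T-1})$ in the second. It thus suffices to bound the four terms in both cases. Below, $(\tau,\omega)$ has the law of $(\tau_s,\omega_s)$.

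\subsection{The first three terms}

\begin{lemma}\label{lem:J1}
We have (a) $J_1\lesssim\Lambda(\|x\|^2+\sigma^2d_T)$, (b) $J_1\lesssim\Lambda D^2\log T$, and (c) $J_1\lesssim\Lambda D^2$.
\end{lemma}

\begin{proof}
Write $g_s=(r_s-M_sv_{s-1})-M_s\Phi_{s-1,0}x$. Given $(\tau_s,\omega_s)$, the first part has second-moment matrix at most $N_{\tau_s}$. The second part has mean squared norm at most $x^\top(\cS^{s-1}\bM)x$. These numbers sum to at most $\|x\|^2$ by Lemma~\ref{lem:basic}(iii). Hence
\[
J_1\le2\Lambda\|x\|^2+2\Theta,\qquad
\Theta:=\sum_{k<T}\E\ip{N_\tau}{\cS^kC_\omega}\le\Lambda\sum_{k<T}\tr\cS^kN .
\]
Lemma~\ref{lem:basic}(iii),(vii) now gives (a), and Lemma~\ref{lem:log} gives (b).

For (c), if $\omega$ is independent of $\tau$, then $\Theta\le\Lambda\tr N\le2\Lambda\tr\Sigma$ by Lemma~\ref{lem:basic}(iii),(v). Suppose that $\omega=\tau$. Tasks of rank zero contribute nothing, so write $Q_\tau=uu^\top$ and $U=(I-\cS)^{-1}Q_\tau$. By Cauchy--Schwarz and Lemma~\ref{lem:basic}(ii),
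\[
(u^\top Uu)^2\le(u^\top\bM^{-1}u)\,\|Uu\|_{\bM}^2
\le(u^\top\bM^{-1}u)\ip{\bM}{U^2}\le(u^\top\bM^{-1}u)(u^\top Uu).
\]
Thus $\ip{Q_\tau}U\le\tr(\bM^{-1}Q_\tau)$. Since $N_\tau$ is a nonnegative multiple of $Q_\tau$ and $C_\tau\preceq\Lambda Q_\tau$, we get $\Theta\le\Lambda\tr(\bM^{-1}N)=2\Lambda\tr\Sigma$.
\end{proof}

\begin{lemma}\label{lem:J2}
We have $|J_2|\le\sqrt{\Lambda J_1}\,\bigl(\sqrt3\,\|x\|+\sqrt{\tr\Sigma_T}\bigr)$.
\end{lemma}

\begin{proof}
The task $\omega_s$ is independent of $(\Phi_{T,s},W_{s-1})$, so Cauchy--Schwarz gives
\[
J_2^2\le\Lambda J_1\sum_s\E\|\Phi_{T,s}\Phi_{s-1,0}x+\Phi_{T,s}v_{s-1}\|_{\bM}^2 .
\]
We apply the triangle inequality and Lemma~\ref{lem:basic}(iii). The first vector alone contributes $(T-1)x^\top(\cS^{T-1}\bM)x\le3\|x\|^2$ to the sum. The second alone contributes $\sum_s\ip{\Sigma_{s-1}}{\cS^{T-s}\bM}\le\tr\Sigma_T$.
\end{proof}

For a random vector $\zeta$, define the norm $[\zeta]=\bigl(\sum_{k<T}\E\|\zeta\|_{\bA^k}^2\bigr)^{1/2}$, and put
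\[
\alpha=[r_\tau]+\|x\| .
\]
Since $\sum_{k<T}\tr(\bA^k\bM)=\tr(I-\bA^T)\le d_T$, the definition of $\sigma$ gives
\begin{equation}\label{eq:norm-a}
[r_\tau]\le\sigma\sqrt{d_T},\qquad [h_\tau]\le\Lambda\sigma\sqrt{d_T}.
\end{equation}
Next, $r_\tau$ lies in the range of $C_\tau$. Hence $h_\tau$ differs from $(\|C_\tau\|_{\rm op}+\lambda)r_\tau$ by a vector of norm at most $\delta\|r_\tau\|$. With $\sum_k\bA^k=\bM^{-1}$, Lemma~\ref{lem:basic}(v), and $\tr V\le\tr\Sigma$, this yields
\begin{equation}\label{eq:norm-b}
[r_\tau]\le\sqrt{2\tr\Sigma},\qquad [h_\tau]\le\Lambda\sqrt{2\tr\Sigma}+\delta\sqrt{T\tr\Sigma}.
\end{equation}
We also record that, by Lemma~\ref{lem:basic}(i), every fixed vector $y$ satisfies
\begin{equation}\label{eq:square}
\sum_{j\ge0}\E\|M_\tau\bA^jy\|^2\le\sum_{j\ge0}\|\bA^jy\|_{\bM}^2\le\|y\|^2 .
\end{equation}

\begin{lemma}\label{lem:J3}
We have $|J_3|\le\alpha\,[h_\tau]$.
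\end{lemma}

\begin{proof}
Conditioning on $(\tau_s,\omega_s)$ gives
\[
J_3=\sum_s\E\ip{r_\tau-M_\tau\bA^{s-1}x}{\bA^{T-s}h_\omega}.
\]
Apply Cauchy--Schwarz with the weights $\bA^{T-s}$. By \eqref{eq:square} and the triangle inequality, $\sum_s\E\|r_\tau-M_\tau\bA^{s-1}x\|_{\bA^{T-s}}^2\le\alpha^2$.
\end{proof}

\subsection{The interaction with later tasks}

Let $\tau'\sim\Pi$ be independent of $(\tau,\omega)$. In the $(s,t)$ term of $J_4$, write $\Phi_{T,s}=\Phi_{T,t}A_t\Phi_{t-1,s}$ and condition on $(\tau_s,\omega_s,\tau_t)$. The term becomes
\[
\E\ip{A_{\tau'}\bA^{t-1-s}(r_\tau-M_\tau\bA^{s-1}x)}{(\cS^{T-t}C_\omega)\,r_{\tau'}} .
\]
Because $\E r_{\tau'}=0$, we may replace $A_{\tau'}$ by $-M_{\tau'}=-Q_{\tau'}M_{\tau'}$. Define
\[
\Gamma_p=\sum_{j<p}\bA^jM_\tau\bA^{p-1-j},\qquad
a_p=M_{\tau'}\Bigl(\sum_{j<p}\bA^jr_\tau-\Gamma_px\Bigr),\qquad
y_i=Q_{\tau'}(\cS^iC_\omega)\,r_{\tau'} .
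\]
We regard $a_p$ and $y_i$ as elements of the Hilbert space $L^2$ of vector-valued functions of $(\tau,\omega,\tau')$. Set $n=T-1$. Substituting $p=t-1$ and $j=t-1-s$, and using $a_0=0$, we obtain
\begin{equation}\label{eq:conv}
J_4=-\sum_{i=0}^n\ip{a_{n-i}}{y_i}_{L^2}.
\end{equation}

\begin{lemma}[Slow variation]\label{lem:a}
For $1\le p\le n$, $\ \|a_p\|_{L^2}\le\alpha$ and $\|a_p-a_{p-1}\|_{L^2}\le6\alpha/p$.
\end{lemma}

\begin{proof}
If $\zeta$ depends only on $\tau$, then $\|M_{\tau'}\zeta\|_{L^2}\le\|\bM^{1/2}\zeta\|_{L^2}$. Diagonalizing $\bM$ shows that
\[
p^2\bM\bA^{2(p-1)}\preceq\bM\Bigl(\sum_{j<p}\bA^j\Bigr)^2\preceq\sum_{j<p}\bA^j .
\]
So the part of $a_p$ containing $r_\tau$ has norm at most $[r_\tau]$, and its increment has norm at most $[r_\tau]/p$.

For the other part, the map $(\zeta_j)_j\mapsto\sum_j\bM^{1/2}\bA^j\zeta_j$ from $\ell^2$ to $\mathbb R^d$ has norm at most one, by Lemma~\ref{lem:basic}(i) applied to its adjoint. Together with \eqref{eq:square}, this gives
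\begin{equation}\label{eq:Gamma}
\|\bM^{1/2}\Gamma_ky\|_{L^2}\le\|y\|\qquad\text{for all }k\ge0\text{ and all fixed }y .
\end{equation}
The first claim follows. Now write $p-1=k+l$ with integers $k,l\ge0$ such that $k+1,l+1\ge p/2$. The definition of $\Gamma$ gives
\[
\Gamma_{p-1}=\bA^k\Gamma_l+\Gamma_k\bA^l,\qquad
\Gamma_p=\bA^{k+1}\Gamma_l+\bA^kM_\tau\bA^l+\Gamma_k\bA^{l+1}.
\]
Therefore $\Gamma_p-\Gamma_{p-1}=\bA^kM_\tau\bA^l-\bM\bA^k\Gamma_l-\Gamma_k\bM\bA^l$. By \eqref{eq:Gamma} and Lemma~\ref{lem:basic}(i),
\[
\|\bM^{1/2}(\Gamma_p-\Gamma_{p-1})x\|_{L^2}
\le\Bigl(\frac1{\sqrt{(k+1)(l+1)}}+\frac1{k+1}+\frac1{l+1}\Bigr)\|x\|\le\frac{6\|x\|}p .\qedhere
\]
\end{proof}

\begin{lemma}[Bounded partial sums]\label{lem:y}
Let $Y_i=y_0+\dots+y_i$. For $0\le i\le n$,
\[
\|Y_i\|_{L^2}\le\beta,\qquad \|y_i\|_{L^2}\le\frac\beta{i+1},
\]
where one may take (a) $\beta^2=2\Lambda^2\sigma^2d_T$, or (c) $\beta^2=\Lambda^2\tr\Sigma$.
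\end{lemma}

\begin{proof}
Let $f(z)$ be either $\sum_{k\le i}z^k$ or $(i+1)z^i$. We must show that $\xi=Q_{\tau'}(f(\cS)C_\omega)r_{\tau'}$ has norm at most $\beta$. On $[0,1]$, both choices satisfy $0\le f(z)\le\sum_{k<T}z^k$, and hence $(1-z)f(z)^2\le\sum_{k<T}z^k$. Lemma~\ref{lem:basic}(ii) and the spectral theorem for $\cS$ give, for every symmetric $X$,
\begin{equation}\label{eq:spectral}
\ip{\bM}{(f(\cS)X)^2}\le\ip X{(I-\cS)f(\cS)^2X}\le\sum_{k<T}\ip X{\cS^kX}.
\end{equation}

For (a), use $V\preceq\sigma^2\bM$, then \eqref{eq:spectral}, and then $C_\omega\preceq\Lambda M_\omega\preceq\Lambda I$:
\[
\|\xi\|_{L^2}^2\le\E\ip V{(f(\cS)C_\omega)^2}
\le\sigma^2\sum_{k<T}\E\ip{C_\omega}{\cS^kC_\omega}
\le\Lambda^2\sigma^2\sum_{k<T}\tr\cS^k\bM\le2\Lambda^2\sigma^2d_T .
\]

For (c), put $U=f(\cS)Q_{\tau'}$. Since $Q_{\tau'}$ has rank at most one and $\cS$ is self-adjoint, $\xi=\ip U{C_\omega}\,r_{\tau'}$. Since $C_\omega$ has rank at most one,
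\[
\ip U{C_\omega}^2\le\ip{C_\omega^2}{U^2}\le\Lambda^2\ip{M_\omega}{U^2}.
\]
Average over $\omega$ and apply \eqref{eq:spectral} with $X=Q_{\tau'}$. As $\|r_{\tau'}\|^2Q_{\tau'}=r_{\tau'}r_{\tau'}^\top$, we obtain
\[
\|\xi\|_{L^2}^2\le\Lambda^2\sum_{k<T}\E\ip{Q_{\tau'}}{\cS^k(r_{\tau'}r_{\tau'}^\top)}
\le\Lambda^2\sum_{k<T}\tr\cS^kV\le\Lambda^2\tr\Sigma .\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:J4}
In cases (a) and (c), $|J_4|\le8\alpha\beta$. In case (b), $|J_4|\le\alpha\Lambda\sqrt{(1+\log T)\tr\Sigma}$.
\end{lemma}

\begin{proof}
Let $k=\lfloor n/2\rfloor$. In \eqref{eq:conv} there are at most $k+1$ terms with $i>k$, each of size at most $\alpha\beta/(k+2)$. They contribute at most $\alpha\beta$. For the others, summation by parts gives
\[
\sum_{i=0}^k\ip{a_{n-i}}{y_i}_{L^2}
=\ip{a_{n-k}}{Y_k}_{L^2}+\sum_{i<k}\ip{a_{n-i}-a_{n-i-1}}{Y_i}_{L^2}.
\]
In the last sum $n-i>k$, so Lemmas~\ref{lem:a} and~\ref{lem:y} bound the right side in absolute value by $7\alpha\beta$.

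For (b), Lemma~\ref{lem:basic}(vi) gives $\|y_i\|_{L^2}^2\le\Lambda^2\ip V{\cS^i\bM}$. By Cauchy--Schwarz and Lemma~\ref{lem:basic}(iv),
\[
\sum_{i=0}^n\|y_i\|_{L^2}\le\Lambda\Bigl(\sum_{i=0}^n\frac1{i+1}\Bigr)^{1/2}\sqrt{\tr\Sigma}.
\]
Combine this with $\|a_p\|_{L^2}\le\alpha$.
\end{proof}

\subsection{Proofs of the upper bounds}

\begin{proof}[Proof of Theorems~\ref{thm:main} and~\ref{thm:ewc}]
Let $J=J_1+|J_2|+|J_3|+|J_4|$. We combine Lemmas~\ref{lem:J1}, \ref{lem:J2}, \ref{lem:J3}, and~\ref{lem:J4}.

For (a), equation~\eqref{eq:norm-a} and $\tr\Sigma_T\le2\sigma^2d_T$ give $J\lesssim\Lambda(\|x\|^2+\sigma^2d_T)$.

For (b), equation~\eqref{eq:norm-b} gives $\alpha\le\sqrt3D$. With $\tr\Sigma_T\le D^2$, we get $J\lesssim D^2(\Lambda\log T+\delta\sqrt T)$.

For (c), we may take $\delta=0$ in \eqref{eq:norm-b}, and we get $J\lesssim\Lambda D^2$.

These estimates hold for both choices of $\omega_s$. Subtract the two versions of \eqref{eq:four} and divide by $T-1\ge T/2$.
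\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:ewc}]
Work in the coordinates $\bC^{1/2}w$. There $C_\tau\preceq\lambda I$, so we may take $\Lambda=2\lambda$. Put $z=Z_\tau-\mu$, so that $\|z\|_{C_\tau}^2\le\ell_{\max}$. Since $M_\tau\preceq C_\tau/\lambda$, Cauchy--Schwarz gives
\[
r_\tau r_\tau^\top\preceq\|z\|_{M_\tau}^2M_\tau\preceq\frac{\ell_{\max}}\lambda M_\tau,\qquad
h_\tau h_\tau^\top\preceq\|z\|_{C_\tau}^2C_\tau\preceq\ell_{\max}\Lambda M_\tau .
\]
Hence $\sigma^2\le\ell_{\max}/\lambda$. Apply part (a) with $d_T\le d$.
\end{proof}

\section{Sharpness}
\label{app:lower}

This section proves Theorem~\ref{thm:lower} using three constructions, all with $\lambda=0$. Any function $\|w-Z\|_C^2$ with $C\succeq0$ is a task loss: take $X=\sqrt d\,C^{1/2}$ and $y=XZ$. Multiplying all curvatures by a constant scales the losses and leaves the dynamics unchanged. Multiplying $W_0$ and all targets by $a$ multiplies both the losses and $D^2$ by $a^2$. We may therefore normalize $L$ and $D$ freely.

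\subsection{Coordinate tasks}
\label{app:coord}

A task includes each coordinate $j$ in a set $\mathcal J$ independently with probability $q_j\in(0,\frac12]$. It draws independent uniform signs $\epsilon_j$ and has loss $L\sum_{j\in\mathcal J}(w_j-\sigma\epsilon_j)^2$. Then $\mu=0$, $\bQ=\operatorname{diag}(q_j)$, and \eqref{eq:sigma} holds with equality. Each coordinate stores its most recent label. So, for $W_0=x$,
\begin{align*}
G_T&=L\sum_jq_j\bigl[2\sigma^2+(1-q_j)^T(x_j^2-\sigma^2)\bigr],\\
\E\,\ell_{\tau_s}(W_T)&=2L\sigma^2\sum_jq_j\bigl[1-(1-q_j)^{T-s}\bigr].
\end{align*}
Using $(1-q)^T\le\frac1{T-1}\sum_{k=1}^{T-1}(1-q)^k$, we obtain
\[
G_T-F_T\ge L\sum_jq_j(1-q_j)^Tx_j^2+\frac{L\sigma^2}{T-1}\sum_j(1-q_j)\bigl(1-(1-q_j)^{T-1}\bigr).
\]
Since $1-(1-q)^{T-1}\ge1-e^{-Tq/2}\ge\frac13\min\{1,Tq\}$, the second term is at least $L\sigma^2d_T/(6T)$. If $q_j=1/T$ and $x=D_0e_j$, the first is at least $LD_0^2/(4T)$. This proves part (a).

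Taking $d=1$, $q_1=1/T$, and $\sigma=0$ gives
\begin{equation}\label{eq:oned}
F_T=G_\infty=0,\qquad G_T\ge\frac{LD^2}{4T},
\end{equation}
which proves part (c).

\subsection{Rank-two tasks}
\label{app:rank2}

Write the parameter as $(a,z)\in\mathbb R\times\mathbb R^T$. A task draws a uniform sign $\epsilon$ and, independently, a unit vector $u$ uniform on $T^{-1/2}(\{1\}\times\{\pm1\}^{T-1})$. Its loss is
\[
\ell(a,z)=\bigl(L-\tfrac\delta2\bigr)\bigl[(a-\epsilon)^2+\ip uz^2\bigr]+\delta\,\epsilon\,(a-\epsilon)\ip uz .
\]
The nonzero curvature eigenvalues are $L$ and $L-\delta>0$. Exact fitting gives $a_t=\epsilon_t$ and $z_t=(I-u_tu_t^\top)z_{t-1}$. Also $\E[uu^\top]=I/T$ and $\E u=e_1/\sqrt T$. The stationary parameter is $(\epsilon,0)$. Starting from $a_0=0$ and $z_0=\pm e_1$ thus gives $D^2=2$.

Evaluate at time $T$ on a task $(\epsilon,u)$ that is either fresh or equal to $\tau_s$ with $s<T$. In both cases $\E[\epsilon(\epsilon_T-\epsilon)]=-1$. The signs are independent of the vectors, so the expected loss is
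\[
\bigl(L-\tfrac\delta2\bigr)\bigl[2+\E\ip u{z_T}^2\bigr]-\delta\,\E\ip u{z_T}.
\]
For a past task, $\E\ip{u_s}{z_T}=(1-1/T)^{T-s}\E\ip{u_s}{z_s}=0$. For a fresh task, $\E\ip u{z_T}=\pm T^{-1/2}(1-1/T)^T$.

Reversing the sign of $z_0$ therefore leaves $F_T$ and $G_\infty$ unchanged and moves $G_T$ by at least $\delta/(2\sqrt T)$. Each of the following inequalities then holds for at least one choice of sign:
\begin{equation}\label{eq:rank2}
|F_T-G_T|\ge\frac{\delta D^2}{8\sqrt T},\qquad |G_T-G_\infty|\ge\frac{\delta D^2}{8\sqrt T}.
\end{equation}

\subsection{Tasks on a tree}
\label{app:tree}

Suppose that $H=\lfloor\log_{64}(T/4)\rfloor\ge2$, and put $b=64^H\le T/4$. Coordinates are indexed by words of length at most $H$ over $\{1,\dots,b\}$. The empty word $\varnothing$ is the root, and words of length $H$ are leaves. We write $|v|$ for the length of $v$, $v_j$ for its $j$th letter, and $vi$ for $v$ followed by the letter $i$.

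A task has a type and an independent uniform sign $\epsilon$. Put $p=1/((H+1)b)$.
\begin{itemize}
\item The root type has probability $1/(H+1)$ and imposes $w(\varnothing)=\epsilon$.
\item For $1\le j\le H$ and $1\le i\le b$, type $(j,i)$ has probability $p$. It imposes $w(vi)=\epsilon\,w(v)$ for all $v$ with $|v|=j-1$. If $j<H$, it also imposes $w(u)=0$ for every leaf $u$ with $u_j=i$.
\end{itemize}
The loss is the squared distance to the solution set. Thus $C_\tau=Q_\tau$, $L=1$, and $\delta=0$. The constraints of any one task involve disjoint sets of coordinates. We have $\mu=0$, and $r_\tau=h_\tau$ equals $\epsilon e_\varnothing$ for the root type and zero otherwise. Take $W_0=0$, so that $D^2=\tr\Sigma$.

\begin{lemma}[The leaves carry the variance]\label{lem:leaves}
We have $\sum_{|u|=H}\E W_T(u)^2\ge\frac12\tr\Sigma$.
\end{lemma}

\begin{proof}
Let $\gamma_j=\sum_{|v|=j}\Sigma_{vv}$. Averaging over $\epsilon$ shows that $\bQ$ is diagonal. Its entries are at least $1/(2(H+1))$ at non-leaves and equal $(H-\frac12)p$ at leaves. In particular, $\bQ\succeq I/(2b)$. Taking traces in $\Sigma=\cS\Sigma+V$ gives $\ip{\bQ}\Sigma=\tr V=1/(H+1)$. Hence
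\[
\gamma_0+\dots+\gamma_{H-1}\le2 .
\]

Let $\pi_u$ be the probability that a task involves coordinate $u$. A task that does not involve $u$ leaves it unchanged. If $u=vi$ has length $j$, a task of type $(j,i)$ replaces $w(u)$ by $(w(u)+\epsilon w(v))/2$, whose stationary second moment is at least $\Sigma_{vv}/4$. Stationarity therefore implies
\[
\pi_u\Sigma_{uu}\ge p\,\Sigma_{vv}/4,\qquad\text{and similarly}\qquad \pi_\varnothing\gamma_0\ge bp .
\]
We have $\pi_u\le2bp$ at non-leaves and $\pi_u=Hp$ at leaves. It follows that $\gamma_0\ge\frac12$, that $\gamma_j\ge\gamma_{j-1}/8$ for $1\le j<H$, and that $\gamma_H\ge b\gamma_{H-1}/(4H)$. Thus
\[
\tr\Sigma\ge\gamma_H\ge\frac b{H8^H}\ge8 ,
\]
and the non-leaves carry at most a quarter of $\tr\Sigma$.

Finally, $\tr\cS X=\ip{I-\bQ}X$ for every symmetric $X$, so
\[
\tr(\Sigma-\Sigma_T)=\tr\cS^T\Sigma\le\bigl(1-\tfrac1{2b}\bigr)^T\tr\Sigma\le\tfrac14\tr\Sigma .
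\]
Since $\E[W_TW_T^\top]=\Sigma_T\preceq\Sigma$, the claim follows.
\end{proof}

\begin{lemma}[Every level contributes]\label{lem:levels}
With $\omega_s=\tau_s$, we have $J_1\ge\frac{H-5}2\tr\Sigma$.
\end{lemma}

\begin{proof}
Fix a leaf $u$ and a level $1\le j<H$. Condition on the types of all $T$ tasks, and on the signs of all tasks whose type is not $(j,u_j)$.

Let $O$ be the orthogonal map that negates every coordinate $v$ with $|v|\ge j$ and $v_j=u_j$. It exchanges the two solution sets of type $(j,u_j)$. It preserves every other solution set, and it fixes $W_0$. Reversing all the remaining signs therefore replaces $W_T$ by $OW_T$. Hence $W_T(u)$ has conditional mean zero.

Apply the Efron--Stein inequality to the remaining signs, with $f=W_T(u)$ and $f_s=W_T^{(s)}(u)$. Using \eqref{eq:delete} and removing the conditioning gives
\[
\E W_T(u)^2\le\sum_{s=1}^T\E\Bigl[\mathbf 1\{\tau_s\text{ has type }(j,u_j)\}\,(\Phi_{T,s}g_s)(u)^2\Bigr].
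\]
If $\tau_s$ has type $(j,i)$ with $j<H$, then $\|Q_sy\|^2\ge\sum_{|u|=H,\,u_j=i}y(u)^2$ for every $y$. Summing over $u$ and $j$ therefore gives
\[
(H-1)\sum_{|u|=H}\E W_T(u)^2\le\sum_{s=1}^T\E\|Q_s\Phi_{T,s}g_s\|^2=J_1+\E\|g_T\|^2 .
\]
Now use Lemma~\ref{lem:leaves} and $\E\|g_T\|^2\le\tr N\le2\tr\Sigma$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(b)]
Apply \eqref{eq:four} to the tree with $\omega_s=\tau_s$. Lemma~\ref{lem:J2} gives $2|J_2|\le\frac12J_1+2\tr\Sigma$. Lemma~\ref{lem:J3} and \eqref{eq:norm-b} give $2|J_3|\le4\tr\Sigma$. In \eqref{eq:conv}, $y_i$ vanishes unless $\tau'$ has the root type. In that case $y_i$ is odd in the sign of $\tau'$, while $a_{n-i}$ does not depend on it. So $J_4=0$.

Also, $G_T-G_{T-1}=\ip V{\cS^{T-1}\bQ}\le\tr\Sigma/T$ by Lemma~\ref{lem:basic}(iv). With Lemma~\ref{lem:levels}, these estimates give
\begin{equation}\label{eq:tree}
(T-1)(F_T-G_T)\ge\tfrac12J_1-7\tr\Sigma\ge\frac{H-33}4\,D^2 .
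\end{equation}
After rescaling, $F_T-G_T\ge cLD^2\log T/T$ for all $T$ above an absolute constant. For the remaining $T$, equation~\eqref{eq:oned} gives $|F_T-G_T|\ge cLD^2\log T/T$ with a smaller $c$. Both instances have zero spread, so they are admissible for every $\delta$. Choosing between this instance and the one in \eqref{eq:rank2}, whichever has the larger bound, proves the claim.
\end{proof}

\section{The Sequential Price at a Finite Horizon}
\label{app:price}

Here $\lambda=0$, so $M_\tau=Q_\tau$. We first isolate one cross term and then bound it by summation by parts.

\begin{proof}[Proof of Theorem~\ref{thm:price}]
Put $x_j=\bA^jx$. We have $R(\mu+y)=R(\mu)-2\ip{\E h_\tau}y+\|y\|_{\bC}^2$ and $\Sigma-\Sigma_T=\cS^T\Sigma$. Hence
\[
G_T-G_\infty=\ip{xx^\top-\Sigma}{\cS^T\bC}-2\ip{\E h_\tau}{x_T}
+2\E\ip{\Phi_{T,0}x}{(\bC-m\bQ)v_T}+2m\chi,
\]
where $\chi=\E\ip{\Phi_{T,0}x}{\bQ v_T}$.

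By Lemma~\ref{lem:basic}(iii), the first term is at most $3LD^2/T$ in absolute value. For the next two, note that $0\preceq C_\tau-mQ_\tau\preceq(L-m)Q_\tau$ and $\E h_\tau=\E[(C_\tau-mQ_\tau)r_\tau]$. Cauchy--Schwarz and Lemma~\ref{lem:basic}(i),(iii) give
\begin{align*}
|\ip{\E h_\tau}{x_T}|&\le(L-m)\|x_T\|_{\bQ}\sqrt{\tr V}\le(L-m)D^2/\sqrt T,\\
|\E\ip{\Phi_{T,0}x}{(\bC-m\bQ)v_T}|&\le(L-m)\sqrt{x^\top(\cS^T\bQ)x}\,\sqrt{\tr\Sigma}\le\sqrt3\,(L-m)D^2/\sqrt T .
\end{align*}
It remains to show that $|\chi|\lesssim D^2/T$.

Define the bilinear form
\[
\psi(X,y)=\E\ip{A_\tau y}{Xr_\tau}=-\E\ip{Q_\tau y}{Xr_\tau}.
\]
The second expression gives $|\psi(X,y)|\le\|y\|_{\bQ}\ip V{X^2}^{1/2}$. The first gives $\psi(I,y)=0$, because $A_\tau r_\tau=0$ under exact fitting. Expanding $v_T$ and conditioning on one task at a time, we find
\[
\chi=\sum_{k<T}\psi(\cS^k\bQ,x_{T-1-k}).
\]

Let $n=\lfloor T/2\rfloor$. By Lemma~\ref{lem:basic}(iii), $(\cS^k\bQ)^2\preceq\frac3{k+1}\cS^k\bQ$. Cauchy--Schwarz, \eqref{eq:square}, and Lemma~\ref{lem:basic}(iv) then bound the total size of the terms with $k\ge n$ by
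\[
\|x\|\Bigl(\sum_{k\ge n}\frac{3\ip V{\cS^k\bQ}}{k+1}\Bigr)^{1/2}\le\frac{\sqrt3\,\|x\|\sqrt{\tr\Sigma}}{n+1}\lesssim\frac{D^2}T .
\]
For $k<n$, use $\cS^k\bQ=\cS^kI-\cS^{k+1}I$ and $x_j-x_{j+1}=\bQ x_j$. Since $\psi(I,\cdot)=0$, summation by parts gives
\begin{equation}\label{eq:abel}
\sum_{k<n}\psi(\cS^k\bQ,x_{T-1-k})
=\sum_{k=1}^{n-1}\psi(\cS^kI,\bQ x_{T-1-k})-\psi(\cS^nI,x_{T-n}).
\end{equation}
Put $\theta_k=\tr\cS^kV$. Since $0\preceq\cS^kI\preceq I$, we have $\ip V{(\cS^kI)^2}\le\theta_k$. The sequence $\theta_k$ is nonincreasing with sum $\tr\Sigma$. Hence
\[
\theta_n\le\frac{\tr\Sigma}{n+1},\qquad \sum_{k<n}\sqrt{\theta_k}\le\sqrt{n\tr\Sigma}.
\]
For $j\ge1$ we have $\|x_j\|_{\bQ}\le j^{-1/2}\|x\|$. Also $\|\bQ x_j\|_{\bQ}\le j^{-3/2}\|x\|$, because $q^3(1-q)^{2j}\le(3/(2ej))^3$ on $[0,1]$. Every index of $x$ on the right of \eqref{eq:abel} is at least $T/2$. That side is therefore bounded in absolute value by
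\[
\Bigl((2/T)^{3/2}\sqrt n+(2/T)^{1/2}(n+1)^{-1/2}\Bigr)\|x\|\sqrt{\tr\Sigma}\lesssim\frac{D^2}T .
\]
This proves the upper bound. The lower bound follows from \eqref{eq:oned}, and from \eqref{eq:rank2} with $\delta=L-m$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:two}]
When $m=L$, we have $G_\infty=2R^\star$ \citep[Corollary~4.3]{xuma}, and we may take $\delta=0$. Theorem~\ref{thm:price} gives the first bound and its sharpness. Adding Theorem~\ref{thm:main}(b) gives the second bound. For the tree, \eqref{eq:tree} and the first bound give $F_T-2R^\star\ge(c\log T-K)LD^2/T$. This proves sharpness of the second bound for large $T$.
\end{proof}

\end{document}
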